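\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathtt{E}}
\newcommand{\V}{\mathtt{V}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{The Maximum-Likelihood Exponent\\ of a Polarization Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every invertible kernel $G$ over a finite field, the largest minimum distance of a fixed-rate code of length $N$ spanned by rows of $G^{\otimes n}$ is shown to be $N^{\E^*(G)+o(1)}$, where $\E^*(G)$ is the value of an explicit linear program. For binary polarizing kernels and noisy symmetric channels, the best maximum-likelihood error probability of such codes is $2^{-N^{\E^*(G)+o(1)}}$ at every positive rate below capacity, and successive cancellation in a modified order approaches this exponent. A $3\times3$ kernel has $\E^*\approx0.754$. The rate-dependent second term of the minimum distance is obtained under a condition that almost all large binary kernels satisfy.
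\end{abstract}

\section{Introduction}
A polar code~\cite{Arikan} of length $N=\ell^n$ is spanned by some of the rows of $G^{\otimes n}$, where the kernel $G$ is an invertible $\ell\times\ell$ matrix. Its error probability under successive cancellation (SC) decoding is well understood. Ar\i kan and Telatar~\cite{AT} found it to be $2^{-N^{1/2+o(1)}}$ for the original $2\times2$ kernel. Korada, \c{S}a\c{s}o\u{g}lu, and Urbanke~\cite{KSU} determined the exponent $\E(G)$ that replaces $1/2$ for a general binary kernel, and showed that $\E(G)\le1/2$ whenever $\ell<15$. Tanaka and Mori~\cite{TM} identified the next term, which depends on the rate.

Much less is known when neither the decoder nor the rule for choosing rows is prescribed. For the $2\times2$ kernel, Tanaka and Mori compared SC decoding with the limit that row weights impose on maximum-likelihood (ML) decoding. Hassani, Mori, Tanaka, and Urbanke~\cite{HMTU} made this comparison for general kernels. There the row weights give an exponent $\E_w(G)$ which can exceed $\E(G)$, and they posed the gap as an open problem. For the kernel with rows $111$, $101$, $110$, the two exponents are about $0.421$ and $0.754$. The best intermediate result that we know is due to Dash, Nandakishore, Natarajan, and Krishnan~\cite{BiD}, who obtained minimum distance $N^{0.543}$ from this kernel.

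We determine the best exponent over all choices of rows, for every kernel. In general it is neither $\E(G)$ nor $\E_w(G)$, but a third quantity, defined through entropies of information sets. Its largest values for binary kernels of sizes $3$, $4$, and $5$ are about $0.754$, $0.844$, and $0.861$. It is attained under ML decoding by removing a vanishing fraction of the rows of the usual polar code, and it can be approached with $O(N\log N)$ decoding. For almost all large binary kernels, the bound of~\cite{HMTU} turns out to be attainable together with its rate-dependent term.

Exponents near one are already available by concatenation with outer algebraic codes~\cite{BJE}. Our subject is what the rows of a fixed Kronecker power achieve by themselves, with every frozen symbol equal to zero.

\section{Problem}
\label{sec:prob}
Let $G$ be an invertible $\ell\times\ell$ matrix over $\F_q$, $\ell\ge2$, with rows $g_1,\ldots,g_\ell$. Logarithms and entropies are to base $\ell$. We write $[\ell]=\{1,\ldots,\ell\}$, $|x|$ for Hamming weight, and $Q$ for the standard Gaussian tail function. For a string $a\in[\ell]^m$, let $g_a=g_{a_1}\otimes\cdots\otimes g_{a_m}$. For $A\subseteq[\ell]^m$, let $C_A$ be the span of $\{g_a:a\in A\}$. For $N=\ell^n$, let $d(N,R)$ be the largest minimum distance of $C_A$ over $A\subseteq[\ell]^n$ with $|A|\ge RN$.

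Let $D_i$ be the distance from $g_i$ to the span of $g_{i+1},\ldots,g_\ell$. For $i$ uniform on $[\ell]$, the mean of $\log D_i$ is $\E(G)$, and the mean and variance of $\log|g_i|$ are $\E_w(G)$ and $\V_w(G)$.

Statements on error probability are made in the following \emph{channel setting}. The field is $\F_2$. The kernel is polarizing, that is, no column permutation of it is upper triangular. The channel $W$ is a symmetric binary-input discrete memoryless channel of capacity $I(W)$, and $0<R<I(W)<1$.

Let $Z_a$ be the Bhattacharyya parameter of the synthesized channel of row $g_a$, the digits of $a$ being applied from left to right. We use four known facts, the first three from~\cite{KSU} and the last from~\cite[Lemma~8]{HMTU}.
\begin{enumerate}
\item[(F1)] $Z_{ai}\le2^\ell Z_a^{D_i}$ for every string $a$ and digit $i$.
\item[(F2)] One has $\E(G)>0$. The fraction of $a\in[\ell]^n$ with $Z_a\le2^{-N^\beta}$ tends to $I(W)$ if $0\le\beta<\E(G)$, and to $0$ if $\beta>\E(G)$.
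\item[(F3)] SC decoding of $C_A$ fails with probability at most $\sum_{a\in A}Z_a$.
\item[(F4)] A linear code of minimum distance $d$ has ML error probability at least $Z(W)^{2d}/4$.
\end{enumerate}

Let $P_e(N,R)$ be the least ML block error probability of $C_A$ over $|A|\ge RN$. Let $P_e^{\rm pol}(N,R)$ be the same minimum restricted to subsets of
\[
\mathcal I_n=\{a\in[\ell]^n:Z_a\le N^{-2}\}.
\]
The restricted codes use only well-polarized rows. For large $n$ they include the \emph{usual polar code}, which takes the $\lceil RN\rceil$ rows of smallest $Z_a$.

\section{Main Results}
An \emph{information set} of a linear code is a set of coordinates onto which the code projects bijectively. For nonempty $S\subseteq[\ell]$, consider all mixtures of uniform distributions on information sets of $C_S$. Let $p_S$ be the mixture of largest Shannon entropy, and let $h(S)$ be that entropy. For $\theta\in\mathbb R^\ell$, write $\theta_S=|S|^{-1}\sum_{i\in S}\theta_i$ and $\bar\theta=\theta_{[\ell]}$.

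\begin{definition}
The \emph{ML exponent} of $G$ is
\begin{equation}
\label{eq:primal}
\E^*(G)=\max\{\bar\theta:\ \theta_S\le h(S)\text{ for all }S\ne\emptyset\}.
\end{equation}
\end{definition}

Call a distribution $\lambda$ on nonempty subsets of $[\ell]$ \emph{balanced} if a uniform element of a $\lambda$-distributed set is uniform on $[\ell]$. Linear programming duality gives
\begin{equation}
\label{eq:dual}
\E^*(G)=\min_{\lambda\text{ balanced}}\ \sum_S\lambda(S)h(S).
\end{equation}
Since $h(\{i\})=\log|g_i|$, the singletons alone give $\E^*(G)\le\E_w(G)$.

\begin{theorem}
\label{th:main}
(a) For every invertible $G$ over $\F_q$ and every fixed $R\in(0,1)$,
\[
\log d(N,R)=n\E^*(G)+O\bigl(\sqrt{n\log n}\bigr).
\]
(b) In the channel setting,
\[
\log\log\frac1{P_e(N,R)}=n\E^*(G)+O\bigl(\sqrt{n\log n}\bigr),
\]
and the same holds for $P_e^{\rm pol}(N,R)$.

(c) In the channel setting, for every $\beta\in(0,\E^*(G))$ there are an integer $j$ and a row permutation $G'$ of $G^{\otimes j}$ with $\E(G')>\beta$. Hence, for large $n$ divisible by $j$, some code $C_A$ of rate at least $R$ has error probability at most $2^{-N^\beta}$ under SC decoding with kernel $G'$. This takes $O(N\log N)$ operations, with a constant depending on $G'$.
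\end{theorem}

Call $G$ \emph{regular} if
\[
h(S)>\frac1{|S|}\sum_{i\in S}\log|g_i|\quad\text{whenever }|S|\ge2.
\]
We show in Sect.~\ref{sec:generic} that almost all large binary kernels are regular.

\begin{theorem}
\label{th:second}
Let $G$ be regular. For every fixed $R\in(0,1)$,
\[
\log d(N,R)=n\E_w(G)+\sqrt{n\V_w(G)}\,Q^{-1}(R)+o(\sqrt n).
\]
In the channel setting, moreover,
\begin{multline*}
\log\log\frac1{P_e^{\rm pol}(N,R)}=n\E_w(G)\\
+\sqrt{n\V_w(G)}\,Q^{-1}\bigl(R/I(W)\bigr)+o(\sqrt n).
\end{multline*}
\end{theorem}

The last expression is the upper bound proved for the usual polar code in~\cite[Theorem~4]{HMTU}.

\section{Proof}
\subsection{Outline}
The direct part has three stages: uncertainty, counting, and thinning. The first turns the constraints in~\eqref{eq:primal} into an inequality valid for all Kronecker powers. It implies that a light word made of typical rows must involve many rows. The second shows that a light word involving $s$ such rows can be described with $O(s/n^2)$ bits, although listing its rows takes order $sn$ bits. The third deletes each row with probability $1/n$, which then removes all light words. The converse exhibits large subcodes with small support.

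\subsection{Preliminaries}
The two lemmas below are forms of standard facts on matroid bases~\cite{Edmonds,Fujishige}.

For an ordering $\tau$ of $[\ell]$, let $B_\tau(S)$ be the greedy information set of $C_S$. It contains $i$ precisely when some word of $C_S$ has its first nonzero entry, in the order $\tau$, at $i$. We set $B_\tau(\emptyset)=\emptyset$ and $p_\emptyset=0$.

\begin{lemma}
\label{lem:greedy}
For any finite family of sets $S_y\subseteq[\ell]$ and weights $\mu_y\ge0$, there is a random ordering $\tau$ such that
\[
\mathbb E\sum_y\mu_y1_{B_\tau(S_y)}=\sum_y\mu_y|S_y|\,p_{S_y}.
\]
\end{lemma}
\begin{IEEEproof}
Otherwise some $f\in\mathbb R^\ell$ has a larger inner product with the right-hand side than with $\sum_y\mu_y1_{B_\tau(S_y)}$ for every $\tau$. Let $\tau$ sort the coordinates by decreasing $f$. Then, for every $y$, the greedy set $B_\tau(S_y)$ has the largest total $f$-weight among the information sets of $C_{S_y}$. Since $|S_y|p_{S_y}$ is a mixture of their indicator vectors, this is a contradiction.
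\end{IEEEproof}

\begin{lemma}
\label{lem:level}
Let $S\ne\emptyset$, $\alpha>0$, and $K=\{i:p_S(i)\ge\alpha\}$. The words of $C_S$ supported in $K$ form a space of dimension $|S|\,p_S(K)$.
\end{lemma}
\begin{IEEEproof}
Let $B$ be an information set with positive coefficient in a mixture representing $p_S$. In a generator matrix of $C_S$, the columns in $B\setminus K$ span all columns outside $K$. Indeed, if a column $j\notin K$ were not in their span, its expansion in the basis $B$ would involve some $i\in B\cap K$. Exchanging $i$ for $j$ would give another information set. Shifting a small coefficient to that set would move mass from $i$ to $j$ and increase the entropy, because $p_S(i)>p_S(j)$.

The dimension is therefore $|S|-|B\setminus K|=|B\cap K|$. Averaging over $B$ gives $|S|p_S(K)$.
\end{IEEEproof}

\subsection{Uncertainty}
For $0<c\le1/2$, put $r=1/(1-c)$. The R\'enyi entropy of order $r$ is $H_r(p)=-c^{-1}\log\|p\|_r$.

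\begin{definition}
A vector $\theta\in\mathbb R^\ell$ is \emph{$c$-admissible} if $\theta_S\le H_r(p_S)$ for all $S\ne\emptyset$. Given $\theta$, we write $\omega(a)=\ell^{\theta_{a_1}+\cdots+\theta_{a_m}}$ for $a\in[\ell]^m$.
\end{definition}

As $H_r$ is nonincreasing in $r$, a $c$-admissible vector is $\gamma$-admissible for $0<\gamma\le c$. The next inequality plays the role of the uncertainty principle of~\cite{DS}. It passes to Kronecker powers through Minkowski's inequality, as norm inequalities do in~\cite{Beckner}.

\begin{proposition}
\label{prop:unc}
Let $\theta$ be $c$-admissible. For every $m\ge0$ and $T\subseteq[\ell]^m$, there is a random information set $B$ of $C_T$ such that, for every set $K$ of coordinates,
\begin{equation}
\label{eq:unc}
\mathbb E|B\cap K|\le|K|^c\sum_{a\in T}\omega(a)^{-c}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $\rho(i)=P(i\in B)$. By H\"older's inequality it suffices to arrange that $\|\rho\|_r\le\sum_{a\in T}\omega(a)^{-c}$. We use induction on $m$. The cases $m=0$ and $T=\emptyset$ are trivial.

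For $y\in[\ell]^{m-1}$, let $S_y=\{i\in[\ell]:iy\in T\}$ and $\mu_y=\omega(y)^{-c}$. For an ordering $\tau$ and $i\in[\ell]$, let
\[
T^{\tau,i}=\{y:i\in B_\tau(S_y)\}.
\]
If $B^i$ is an information set of $C_{T^{\tau,i}}$ for each $i$, then $B=\bigcup_i\{i\}\times B^i$ is one of $C_T$. To see this, write a nonzero $x\in C_T$ as $\sum_yv_y\otimes g_y$ with $v_y\in C_{S_y}$. Let $i$ be the first coordinate, in the order $\tau$, at which some $v_y$ is nonzero. Every $y$ with $v_y(i)\ne0$ belongs to $T^{\tau,i}$. Thus $x(i,\cdot)=\sum_yv_y(i)g_y$ is a nonzero word of $C_{T^{\tau,i}}$, and it does not vanish on $B^i$. In addition, $|B|=\sum_y|S_y|=|T|$.

Draw $\tau$ from Lemma~\ref{lem:greedy}, and then draw each $B^i$ from the induction hypothesis. With $z=\sum_y\mu_y|S_y|p_{S_y}$, convexity of the norm gives
\[
\|\rho(i,\cdot)\|_r\le\mathbb E\sum_{y\in T^{\tau,i}}\mu_y=z(i).
\]
Consequently,
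\[
\|\rho\|_r\le\|z\|_r\le\sum_{y:S_y\ne\emptyset}\mu_y|S_y|\,\ell^{-c\theta_{S_y}}
\le\sum_y\mu_y\sum_{i\in S_y}\ell^{-c\theta_i}.
\]
The second step uses Minkowski's inequality and admissibility, and the third compares geometric and arithmetic means. The last sum equals $\sum_{a\in T}\omega(a)^{-c}$.
\end{IEEEproof}

The support of a nonzero word meets every information set. Hence, if $x\ne0$ is a combination of at most $s$ rows $g_a$, each with $\omega(a)\ge L$, then
\begin{equation}
\label{eq:sparse}
|x|\ge L\,s^{-1/c}.
\end{equation}

\subsection{Counting}
Let $\theta$ be $c$-admissible, and let $0<\gamma\le c$, $0\le\Delta\le n$, and $L>0$. All of these may vary with $n$. In Propositions~\ref{prop:count} and~\ref{prop:thin}, the implied constants and the meaning of ``large $n$'' depend only on $\ell$, $q$, and an upper bound on $\max_i|\theta_i|$.

Let $\Omega$ be the set of $a\in[\ell]^n$ such that $\omega(a)\ge L$ and, for $0\le m\le n$, the suffix $y$ of $a$ of length $m$ satisfies
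\[
|\log\omega(y)-m\bar\theta|\le\Delta.
\]
Put
\begin{equation}
\label{eq:k}
\sigma_*=n^4\ell^{2\gamma\Delta},\qquad
k=L\,(2\sigma_*)^{-1/c}\,n^{-(\ell+4)/\gamma},
\end{equation}
so that
\begin{equation}
\label{eq:loss}
\log k=\log L-O\bigl(\gamma\Delta/c+\gamma^{-1}\log n\bigr).
\end{equation}
Let $\mathcal U_s$ be the set of coefficient vectors $u$ supported in $\Omega$ with $|u|=s$ and $|uG^{\otimes n}|\le k$.

\begin{proposition}
\label{prop:count}
For large $n$, the set $\mathcal U_s$ is empty if $1\le s\le\sigma_*$, and $|\mathcal U_s|\le\exp(O(s/n^2))$ if $s>\sigma_*$.
\end{proposition}
\begin{IEEEproof}
The first claim follows from~\eqref{eq:sparse}. Let $s>\sigma_*$, $u\in\mathcal U_s$, and $x=uG^{\otimes n}$. We describe $u$ in two parts: a coarse picture of its support, and the nonzero outcomes of some random measurements of $x$.

\emph{1) The coarse picture.}
Let $\mathcal Y$ be the set of suffixes of elements of $\Omega$. It is a tree rooted at the empty string, in which a parent is obtained by deleting the first digit. For $y\in\mathcal Y$ of length $m$, let
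\[
\sigma(y)=n^4\bigl(\ell^{\Delta+m\bar\theta}/\omega(y)\bigr)^\gamma\in[n^4,\sigma_*].
\]
Call $y$ \emph{crowded} if more than $\sigma(y)$ elements of the support of $u$ end in $y$. Call it \emph{active} if all its proper suffixes are crowded, and \emph{terminal} if it is active and not crowded. The root is crowded and no string of length $n$ is. Thus every element of $\Omega$ has exactly one terminal suffix.

The first part of the description lists the crowded strings. There are at most $s/n^4$ of each length, so this part has $\exp(O(s/n^2))$ possible values. It determines the set $T_m$ of active strings of each length $m\ge1$.

Each $y\in T_m$ has a crowded parent $y'$, and $\sigma(y)=O(\sigma(y'))$. A parent has at most $\ell$ children, and distinct parents account for disjoint parts of the support of $u$. Therefore
\begin{equation}
\label{eq:mass}
\sum_{y\in T_m}\sigma(y)=O(s).
\end{equation}

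\emph{2) Random choices.}
These are made independently of $u$. The type of a string is its vector of digit counts. The nonempty strings in $\mathcal Y$ have at most $(n+1)^\ell$ types. A type $\nu$ determines the length $m$ and the values $\omega_\nu$ and $\sigma_\nu$ of $\omega$ and $\sigma$.

Let $\mathcal V_\nu$ be the set of combinations of at most $\sigma_\nu$ rows $g_a$ with $a\in[\ell]^{n-m}$ and $\omega(a)\ge L/\omega_\nu$. Then $|\mathcal V_\nu|\le(qN)^{\sigma_\nu}$. By~\eqref{eq:sparse}, distinct members of $\mathcal V_\nu$ differ in at least
\[
\delta_\nu=(L/\omega_\nu)(2\sigma_*)^{-1/c}
\]
coordinates.

A \emph{test} of type $\nu$ is a random vector $\phi$ indexed by $[\ell]^{n-m}$. Each coordinate is selected independently with probability $\min\{1,1/\delta_\nu\}$. Selected coordinates receive independent uniform values in $\F_q$, and the others are zero. Two distinct members of $\mathcal V_\nu$ have different inner products with $\phi$ with probability at least $(1-e^{-1})(1-q^{-1})>1/4$.

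Draw $O(n\sigma_\nu)$ independent tests of each type $\nu$, with a sufficiently large constant. By the union bound, with probability at least $1-(n+1)^\ell e^{-n}$ the tests are \emph{separating}: for every $\nu$, they distinguish all members of $\mathcal V_\nu$.

Independently of the tests, draw for every $m$ and every $T\subseteq[\ell]^m$ an information set $B_T$ from Proposition~\ref{prop:unc}, applied with $\gamma$ in place of $c$.

\emph{3) Measurements.}
For $y\in[\ell]^m$, put $v_y=\sum_au_{ay}g_a$, the sum being over $a\in[\ell]^{n-m}$. Then $x=\sum_yv_y\otimes g_y$. For a test $\phi$ of a type $\nu$ of length $m$, let
\begin{equation}
\label{eq:sketch}
x^\phi=\sum_{i\in[\ell]^{n-m}}\phi_i\,x(i,\cdot)=\sum_{y\in[\ell]^m}\langle\phi,v_y\rangle\,g_y.
\end{equation}
The second part of the description lists, for every test, the nonzero entries of $x^\phi$ on $B_{T_m}$.

The first expression in~\eqref{eq:sketch} gives $\mathbb E|x^\phi|\le k/\delta_\nu$. By~\eqref{eq:unc} and Jensen's inequality, the expected number of entries listed for $\phi$ is at most
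\begin{align*}
\Bigl(\frac k{\delta_\nu}\Bigr)^\gamma\sum_{y\in T_m}\omega(y)^{-\gamma}
&=n^{-\ell-4}\sum_{y\in T_m}\Bigl(\frac{\omega_\nu}{\omega(y)}\Bigr)^\gamma\\
&=n^{-\ell-4}\sum_{y\in T_m}\frac{\sigma(y)}{\sigma_\nu}.
\end{align*}
Summing over tests and types, and using~\eqref{eq:mass}, we find that the expected total is $O(s/n^3)$. An entry is specified by its test, coordinate, and value. There are $e^{O(n)}$ possible entries, since $\sigma_*=e^{O(n)}$.

\emph{4) Reconstruction.}
If the tests are separating, the description determines $u$. We recover the vectors $v_y$ of terminal strings $y$ in order of increasing length. Note that $v_y$ determines all coefficients $u_{ay}$.

Suppose that this has been done for lengths less than $m$. A string $y\in[\ell]^m\setminus T_m$ either lies outside $\mathcal Y$, so that $v_y=0$, or has a terminal proper suffix. In both cases $v_y$ is known. Subtracting these terms from~\eqref{eq:sketch} leaves a word of $C_{T_m}$ whose values on the information set $B_{T_m}$ are known. We thus obtain $\langle\phi,v_y\rangle$ for every $y\in T_m$ and every test whose type has length $m$. If $y\in T_m$ is terminal and has type $\nu$, then $v_y\in\mathcal V_\nu$, and the tests of type $\nu$ identify it.

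\emph{5) The count.}
For each $u\in\mathcal U_s$ and large $n$, Markov's inequality shows that, with probability at least $1/2$, the tests are separating and only $O(s/n^3)$ entries are listed. Some outcome of the random choices therefore has these properties for at least half of $\mathcal U_s$. Under that outcome these vectors have distinct descriptions, drawn from a set of size $\exp(O(s/n^2))$.
\end{IEEEproof}

\subsection{Thinning}
\label{sec:thin}
\begin{proposition}
\label{prop:thin}
For large $n$, there is $A\subseteq\Omega$ with $|A|\ge|\Omega|-2N/n$ such that every nonzero word of $C_A$ has weight greater than $k$.
\end{proposition}
\begin{IEEEproof}
Delete each element of $\Omega$ independently with probability $1/n$. The expected number of nonzero words of weight at most $k$ that remain in the code is at most
\[
\sum_{s>n^4}\exp\bigl(O(s/n^2)-s/n\bigr)=o(1).
\]
With probability at least $1/2$, at most $2N/n$ elements are deleted.
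\end{IEEEproof}

We apply this with two choices of parameters.

\emph{General kernels.}
Let $\theta^*$ attain~\eqref{eq:primal}. Each of the finitely many functions $r\mapsto H_r(p_S)$ is smooth on $[1,2]$ and equals $h(S)$ at $r=1$. So there is a constant $\kappa$ such that $\theta_i=\theta_i^*-\kappa c$ is $c$-admissible for all $0<c\le1/2$. Take
\[
c=\gamma=\sqrt{(\log n)/n},\qquad\Delta=\sqrt{n\log n},
\]
and $\log L=n\bar\theta-\Delta$. Kolmogorov's maximal inequality gives $|\Omega|/N\ge1-O(1/\log n)$. By~\eqref{eq:loss}, there are sets $A_n\subseteq[\ell]^n$ with
\begin{equation}
\label{eq:direct}
\begin{split}
|A_n|/N&\to1,\\
\log d_{\min}(C_{A_n})&\ge n\E^*(G)-O\bigl(\sqrt{n\log n}\bigr).
\end{split}
\end{equation}

\emph{Regular kernels.}
Let $\theta_i=\log|g_i|$. For a singleton $S$, the distribution $p_S$ is uniform on its support, so $H_r(p_S)=\theta_S$ for all $r$. The other constraints in~\eqref{eq:primal} are strict. Hence $\theta$ is $c$-admissible for some fixed $c$. Take
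\[
\gamma=n^{-1/4},\qquad\Delta=\sqrt n\,\log n,
\]
and $\log L=n\E_w(G)+t\sqrt{n\V_w(G)}$ with $t<Q^{-1}(R)$. The central limit theorem and Kolmogorov's inequality give $\liminf|\Omega|/N\ge Q(t)>R$. The loss in~\eqref{eq:loss} is $O(n^{1/4}\log n)$. Letting $t$ increase to $Q^{-1}(R)$, we obtain
\begin{equation}
\label{eq:direct2}
\log d(N,R)\ge n\E_w(G)+\sqrt{n\V_w(G)}\,Q^{-1}(R)-o(\sqrt n).
\end{equation}

\subsection{Converse}
\begin{proposition}
\label{prop:conv}
Let $\lambda$ be balanced. Let $\xi_1,\ldots,\xi_n$ be independent copies of $-\log p_S(i)$, where $S$ is drawn from $\lambda$ and then $i$ from $p_S$. If $A\subseteq[\ell]^n$ and $C_A$ has minimum distance $d$, then
\[
|A|/N\le P(\xi_1+\cdots+\xi_n\ge\log d).
\]
\end{proposition}
\begin{IEEEproof}
For each $S$, build a basis of $C_S$ by applying Lemma~\ref{lem:level} to the positive values $\alpha$ of $p_S$ in decreasing order. Give the label $\alpha$ to the vectors added at level $\alpha$. Such a vector is supported where $p_S\ge\alpha$. The label of a uniformly chosen basis vector has the same law as $p_S(i)$ with $i$ drawn from $p_S$.

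Fix $S_1,\ldots,S_n$, and let $T=S_1\times\cdots\times S_n$. The tensor products of basis vectors form a basis of $C_T$. Those whose labels have product greater than $1/d$ are supported in
\[
\Bigl\{i\in[\ell]^n:\prod_jp_{S_j}(i_j)>1/d\Bigr\},
\]
a set with fewer than $d$ elements. Their span therefore meets $C_{A\cap T}$ only in zero. Comparing dimensions inside $C_T$ gives
\[
\frac{|A\cap T|}{|T|}\le P\Bigl(\sum_j\xi_j\ge\log d\Bigm|S_1,\ldots,S_n\Bigr).
\]
Now average over independent $S_j$ with law $\lambda$. Since $\lambda$ is balanced, the left-hand side has mean $|A|/N$.
\end{IEEEproof}

If $\lambda$ attains~\eqref{eq:dual}, then $\xi_1$ has mean $\E^*(G)$, and Chebyshev's inequality gives $\log d(N,R)\le n\E^*(G)+O(\sqrt n)$. With~\eqref{eq:direct}, this proves Theorem~\ref{th:main}(a).

If $\lambda$ is uniform on singletons, Proposition~\ref{prop:conv} is the row-weight argument of~\cite{TM}. The central limit theorem then gives the reverse of~\eqref{eq:direct2}, which proves the first part of Theorem~\ref{th:second}.

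\subsection{Error Probability}
\label{sec:error}
We now work in the channel setting. We take the product of a short code of rate near capacity with a long code, in the manner of~\cite{BJE,ASS}. Let
\[
m=\lceil\log^2n\rceil,\qquad
\mathcal J=\{b\in[\ell]^m:Z_b\le2^{-n^2}\}.
\]
By (F2), $|\mathcal J|/\ell^m\to I(W)$. By (F1), every extension of $b\in\mathcal J$ to length $n$ has parameter at most $2^{\ell n-n^2}$. Since also $|\mathcal I_n|/N\to I(W)$, for large $n$ we have
\begin{equation}
\label{eq:prefix}
\mathcal J\times[\ell]^{n-m}\subseteq\mathcal I_n,\quad
\bigl|\mathcal I_n\setminus(\mathcal J\times[\ell]^{n-m})\bigr|=o(N).
\end{equation}

\begin{lemma}
\label{lem:product}
Let $A'\subseteq[\ell]^{n-m}$, and let $C_{A'}$ have minimum distance $d'$. For large $n$, every subcode of $C_{\mathcal J\times A'}$ has ML error probability at most $N^{-d'/2}$.
\end{lemma}
\begin{IEEEproof}
A codeword is an array with columns in $C_{\mathcal J}$ and rows in $C_{A'}$. Decode each column by ML, breaking ties at random. By symmetry and (F3), whatever codeword was sent, the columns fail independently, each with probability at most $\ell^m2^{-n^2}\le N^{-2}$. If fewer than $f=\lceil d'/2\rceil$ columns fail, nearest-codeword decoding of the rows recovers the array. At least $f$ fail with probability at most $N^fN^{-2f}$. ML decoding of a subcode does no worse than this decoder.
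\end{IEEEproof}

Take $A'=A_{n-m}$ from~\eqref{eq:direct}. The rate of $C_{\mathcal J\times A'}$ tends to $I(W)>R$. Lemma~\ref{lem:product} and~\eqref{eq:prefix} give the lower bound in Theorem~\ref{th:main}(b) for $P_e^{\rm pol}$, and hence for $P_e$. The upper bound follows from (F4) and part~(a).

For Theorem~\ref{th:main}(c), order the rows of $G^{\otimes j}$ so that those in $A_j$ come last. Their partial distances are at least $d_{\min}(C_{A_j})$, and the other partial distances are at least $1$. Thus
\[
\E(G')\ge\frac{|A_j|}{\ell^j}\cdot\frac{\log d_{\min}(C_{A_j})}{j}>\beta
\]
for large $j$, where the exponent of $G'$ is taken to base $\ell^j$. In particular $G'$ is polarizing. Its Kronecker powers are row permutations of those of $G$, so (F2) and (F3), applied to $G'$, complete the proof of Theorem~\ref{th:main}.

For the second part of Theorem~\ref{th:second}, take $A'$ from~\eqref{eq:direct2} at a rate $R'\in(R/I(W),1)$. Apply Lemma~\ref{lem:product}, and let $R'$ decrease to $R/I(W)$. This gives the lower bound.

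For the upper bound, suppose first that $\V_w(G)>0$. By~\eqref{eq:prefix} and the central limit theorem for the last $n-m$ digits, the number of $a\in\mathcal I_n$ with
\[
\log|g_a|\ge n\E_w(G)+t\sqrt{n\V_w(G)}
\]
is $(I(W)Q(t)+o(1))N$. If $t>Q^{-1}(R/I(W))$ and $n$ is large, every $A\subseteq\mathcal I_n$ with $|A|\ge RN$ contains a lighter row, and (F4) applies. If $\V_w(G)=0$, all rows have weight $N^{\E_w(G)}$, and (F4) applies directly. This proves Theorem~\ref{th:second}.

\section{Discussion}
\subsection{Small Kernels}
Let $G_\ell$ be the binary kernel whose first row is all ones and whose row $i\ge2$ has a single zero, in column $i$. Up to row order, $G_3$ is the kernel of~\cite{BiD}.

\begin{proposition}
For $\ell=3,4,5$, the kernel $G_\ell$ has the largest ML exponent among binary kernels of its size, namely
\[
\tfrac13\log_312,\qquad\tfrac14\log_4108,\qquad\log_54,
\]
respectively. The kernel $G_3$ is regular, whereas $\E(G_5)<\E^*(G_5)<\E_w(G_5)$.
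\end{proposition}
\begin{IEEEproof}
Suppose that $S$ consists of row $1$ and $t$ other rows. Then $C_S$ is the direct sum of $t$ free coordinates and a repetition code of length $\ell-t$, so
\[
\ell^{|S|h(S)}=(t+1)^{t+1}(\ell-t).
\]
Suppose next that $1\notin S$ and $|S|=t$. Any $t-1$ columns in $S$, together with one column outside $S$, form an information set. The uniform mixture of these has probabilities $(t-1)/t^2$ and $1/(t(\ell-t))$. Both are at most $1/(\ell-1)$ for $\ell\le5$. Hence $h(S)\ge\log(\ell-1)$, strictly so for $\ell=3$ and $t=2$.

It follows that the choices $(\ell^{\theta_i})_i=(3,2,2)$, $(4,3,3,3)$, and $(4,4,4,4,4)$ are feasible in~\eqref{eq:primal}, and that $G_3$ is regular.

The row weights of an invertible binary matrix have product at most $\ell(\ell-1)^{\ell-1}$. Together with $\E^*\le\E_w$, this settles $\ell=3,4$. For $\ell=5$, a product exceeding $4^5$ forces the weights $5,4,4,4,4$, so that the kernel is $G_5$ up to permutations. For $G_5$, the constraints for $\{1,2\},\{3\},\{4\},\{5\}$ give $\prod_i5^{\theta_i}\le4^5$. Finally, $\E_w(G_5)=\frac15\log_51280$, and $\E(G_5)\le1/2$ by~\cite{KSU}.
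\end{IEEEproof}

\subsection{Large Kernels}
\label{sec:generic}
\begin{proposition}
The fraction of invertible binary $\ell\times\ell$ matrices that are regular tends to $1$ as $\ell\to\infty$.
\end{proposition}
\begin{IEEEproof}
A uniform binary matrix is invertible with probability greater than $1/4$. It has the following two properties with probability $1-o(1)$.

First, every nontrivial combination of at most $\sqrt\ell$ rows has weight between $0.49\ell$ and $0.51\ell$. This follows from the Chernoff bound, since there are $2^{o(\ell)}$ such combinations.

Second, if $6\le j\le|S|\le0.6\ell$, then no $j$-dimensional space of coefficient vectors on $S$ is mapped to words supported in a set $K$ with $|K|\le0.6\ell j/|S|$. Indeed, there are at most $2^{2\ell}$ pairs $(S,K)$ and at most $4\cdot2^{j(|S|-j)}$ spaces for each pair. Each space is so mapped with probability $2^{-j(\ell-|K|)}$. Since $|K|+|S|-j\le0.6\ell$, the total for each $j$ is at most $4\cdot2^{-0.4\ell}$.

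Let $G$ be invertible with both properties, and let $2\le|S|\le0.6\ell$. Apply Lemma~\ref{lem:level} with $\alpha=1/(0.6\ell)$. It gives a subcode of dimension $j=|S|p_S(K)$ supported in $K$, and $|K|\le0.6\ell j/|S|$.

If $|S|\le\sqrt\ell$, the first property gives $|K|\ge0.49\ell$ when $j=1$, and $|K|\ge\frac32\cdot0.49\ell$ when $j\ge2$. Both are impossible, so $j=0$. If $|S|>\sqrt\ell$, the second property gives $j\le5$. In either case $p_S(K)\le5/\sqrt\ell$, and for large $\ell$,
\[
h(S)\ge(1-5/\sqrt\ell)\log(0.6\ell)>\log(0.51\ell).
\]
For $|S|>0.6\ell$, the same conclusion follows from $h(S)\ge\log|S|$. As every row has weight at most $0.51\ell$, the kernel is regular.
\end{IEEEproof}

\subsection{The Usual Selection Rule}
A better decoder alone need not improve the exponent. The next proposition settles the gap of~\cite{HMTU}, to first order, for the usual polar code when the partial distances are nondecreasing. The rows of any kernel can be put in such an order without lowering $\E(G)$~\cite{KSU}.

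\begin{proposition}
In the channel setting, one can remove $o(N)$ rows from the usual polar code so that its ML error probability becomes $2^{-N^{\E^*(G)+o(1)}}$. If $D_1\le\cdots\le D_\ell$, its ML error probability before the removal is $2^{-N^{\E(G)+o(1)}}$.
\end{proposition}
\begin{IEEEproof}
For the first claim, intersect the selected rows with $\mathcal J\times A_{n-m}$. By~\eqref{eq:direct} and~\eqref{eq:prefix}, this removes $o(N)$ rows. Lemma~\ref{lem:product} and Theorem~\ref{th:main}(b) give the exponent.

For the second claim, the upper bound on the error probability follows from (F2) and (F3). For the lower bound, note that $D_1=1<D_\ell$. Fix $\beta$ with $\E(G)<\beta<\log D_\ell$. For large $n$, choose $b\in\mathcal J$ and $a\in[\ell]^{n-m}$ with $N^\beta\le\prod_jD_{a_j}\le\ell N^\beta$. If $a'\ge a$ in every digit, iterating (F1) gives
\[
-\log_2Z_{ba'}\ge(n^2-\ell n)\prod_jD_{a'_j}\ge N^\beta.
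\]
By (F2), only $o(N)$ rows are this reliable, so all the rows $ba'$ are selected.

Let $g'_i$ be a word of weight $D_i$ in $g_i+C_{\{i+1,\ldots,\ell\}}$. The code contains $g_b\otimes g'_{a_1}\otimes\cdots\otimes g'_{a_{n-m}}$, whose weight is at most $\ell^{m+1}N^\beta$. Apply (F4) and let $\beta$ decrease to $\E(G)$.
\end{IEEEproof}

\subsection{Kernels of Exponent One}
By~\eqref{eq:primal}, $\E^*(G)=1$ holds precisely when every $p_S$ is uniform on $[\ell]$. In that case Proposition~\ref{prop:thin} applies with $\theta_i=1$, $c=\gamma=1/2$, $\Delta=0$, and $L=N$. For large $n$, it gives rate at least $1-2/n$ and minimum distance greater than $N/(4n^{2\ell+16})$.

An example is the character table of an abelian group $\Gamma$, over a finite field in which $\Gamma$ has $|\Gamma|$ characters. Each $C_S$ is then translation invariant, and the translates of any information set mix to the uniform distribution. This includes the $2\times2$ Hadamard matrix over $\F_3$.

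If $|\Gamma|$ is odd, we may use a field $\F_{2^f}$. Squaring entries permutes the rows of $G^{\otimes n}$, with orbits of size at most $f$. Deleting the whole orbit of each deleted row leaves a code spanned by its binary words. Hence $\F_2[\Gamma^n]$ contains ideals of rate $1-O(1/n)$ and minimum distance at least $N/(\log N)^{O(1)}$.

For character tables, these statements are finite-field counterparts of results on sparse recovery from Fourier samples~\cite{RV,CI}. A related count of Fourier-sparse functions over the reals appears in~\cite{HR}.

\section{Conclusion}
The linear program~\eqref{eq:primal} gives the best minimum-distance exponent of fixed-rate codes spanned by rows of a Kronecker power. In the channel setting it also gives their best ML exponent. The ceiling of $1/2$ for small binary kernels is thus a consequence of the usual order of decoding, and it disappears already at $\ell=3$.

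Our results are asymptotic. The rows to be deleted are chosen at random, and the decoder in Theorem~\ref{th:main}(c), implemented directly, has a constant exponential in $\ell^j$. We have not determined the second term for general kernels. Nor do we decide, for regular kernels, where the second term for the unrestricted optimum $P_e(N,R)$ lies between $Q^{-1}(R/I(W))$ and $Q^{-1}(R)$, the question that was raised for the $2\times2$ kernel in~\cite{TM}.

\end{document}
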